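# How Many Sub-Policies Does Non-Stationary Off-Policy Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy optimization in piecewise-stationary bandits learns a library of sub-policies offline and switches among them online. The usual design has one sub-policy per latent state. We ask whether this is the right number when the log cannot be labeled. For $K$ actions, $T$ rounds, $S$ segments and $L$ latent states, we show that the minimax loss of a library of size $k\ge L$ is

$$\sqrt{KST\min\{1,\;L/k+L/\sqrt S\}}$$

whenever this is below $T$, $k$ is well below $K$, and $S^{3/2}\le KT$. Our bounds match up to logarithms and a factor $S^\eta$, where $\eta$ is arbitrarily small for large enough $L$. One sub-policy per state can therefore be no better than discarding the log, and the loss keeps falling until the library has about $\sqrt S$ members. Our algorithm needs no detectable change-points or separated states. With $X$ contexts, the critical size becomes $S^{X/2}$.

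## 1 Introduction

A recommender system that faces shifting user intent can prepare several policies from its logs and move between them in production. Each of these policies must be validated, served, and explored online, so their number is a basic design choice.

Hong et al. (2021) formalized this approach for logs that pass through $L$ recurring latent states in $S$ stationary segments. They label the log, optimize one sub-policy per label, and deploy the result with a switching algorithm. Their guarantees rely on an accurate labeling oracle, which they construct when every change is detectable. In their synthetic experiment, $k=L$ sub-policies work best, and larger $k$ hurts by over-partitioning the data.

With many actions, however, a segment may be too short to reveal its state. We ask what the best library of size $k$ achieves in that case, and find that it is governed by

$$\Psi_k=\min\Big\{T,\ \sqrt{KST\min\{1,\ L/k+L/\sqrt S\}}\Big\}.\tag{1}$$

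For $\log S\lesssim L\le\sqrt S$, there are three regimes.

- At $k=L$, the loss is about $\sqrt{KST}$. This is also the regret of an online agent that has no log.
- For $L\le k\le\sqrt S$, the loss decreases as $k^{-1/2}$, although only $L$ sub-policies are needed in hindsight.
- From $k=\sqrt S$ to $k=K/2$, the loss stays at $S^{1/4}\sqrt{KLT}$. A labeled log would give $\tilde O(\sqrt{KLT})$.

The extra sub-policies do not come from a finer partition. We keep the actions whose rewards the fitted partition fails to explain. Wrong labels cause a squared error of about $KS$ *summed over all actions*, so only $k$ actions can bear more than $KS/k$ of it. A test on fresh data finds these actions as long as their error exceeds about $K\sqrt S$. Our lower bounds show that neither step can be substantially improved.

## 2 Background

Let $\mathcal X=[X]$ be the contexts, $\mathcal A=[K]$ the actions, with $K\ge2$, and $\mathcal H$ the set of all stochastic stationary policies. A known logging policy $\pi_0$ with $\pi_0(a\mid x)\ge1/M$ collects triples $(x_t,a_t,r_t)$, where $r_t\in[0,1]$. Note that $M\ge K$, and that uniform logging has $M=K$. *Inverse propensity scoring* (IPS) estimates the value of $\pi$ in round $t$ by $r_t\,\pi(a_t\mid x_t)/\pi_0(a_t\mid x_t)$.

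We use one result from online learning. On $k$ actions, Exp3.S tuned to $S$ and $T$ has expected regret $O(\sqrt{kST\log(kT)})$ against any action sequence with at most $S$ segments (Auer et al., 2002).

We write $\Lambda=\log(2KT)$, and $\tilde O$ hides powers of $\Lambda$. The symbols $c,C$ denote positive universal constants.

## 3 Setting

We adopt the model of Hong et al. (2021). A fixed unknown sequence $z_{1:T}\in[L]^T$ has at most $S$ stationary segments, where $L\le S\le T$ are known. The state $z_t$ determines the context and reward distributions in round $t$, and logged rounds are independent. Let $V_t(\pi)$ be the expected reward of $\pi$ in round $t$.

A learner maps the log to a *library* $\Pi\subset\mathcal H$. Its *gap* is

$$G(\Pi)=\sum_{t=1}^T\Big[\max_{\pi\in\mathcal H}V_t(\pi)-\max_{\pi\in\Pi}V_t(\pi)\Big].$$

This is the regret that remains under perfect online switching. Under uniform logging, the minimax gap is

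$$G_k^*=\inf_{\hat\Pi:\,|\hat\Pi|\le k}\ \sup\ \mathbb E\,G(\hat\Pi),$$

where the supremum is over all environments above. We assume nothing about segment lengths, change sizes, or state frequencies. Sections 4 and 5 take $X=1$, and the libraries constructed there consist of actions.

## 4 Off-Policy Evaluation

Our algorithm runs in $J=\lceil\log_2K\rceil$ phases, each on fresh data. Let $R$ be the smallest odd integer above $16\Lambda$, and let $F=J(R+1)$. Cut the log into $n=\lfloor T/F\rfloor$ *frames* of $F$ consecutive rounds. We assume $n\ge2$, since otherwise $T=\tilde O(1)$. A frame is *pure* if its state is constant, and *mixed* otherwise. Fewer than $S$ frames are mixed.

The $i$-th *fold* consists of the $i$-th round of every frame. Folds are independent, and each is a log of length $n$ with at most $S$ segments. Every phase receives one fold for fitting and $R$ folds for testing. We describe a single phase with active actions $A\subseteq\mathcal A$, conditionally on all earlier phases.

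### 4.1 Fitting Latent States

On the fitting fold $(a_s,r_s)_{s\le n}$, let $(\hat z,\hat\mu)$ minimize

$$\sum_{s=1}^n\mathbb 1[a_s\in A]\,\big(r_s-\hat\mu_{\hat z_s}(a_s)\big)^2\tag{2}$$

over sequences $\hat z\in[L]^n$ with at most $S$ segments and tables $\hat\mu\in\{0,1/T,\dots,1\}^{L\times A}$.

In a pure frame $s$, let the *residual* $g_a(s)$ be the true mean reward of $a$ minus $\hat\mu_{\hat z_s}(a)$. Let $e_a=\sum_{s\text{ pure}}g_a(s)^2$.

**Lemma 1.** *For a universal constant $C_0$, with probability at least $1-1/(2KT)$,*

$$\sum_{a\in A}(e_a+S)\le C_0M\Lambda\,(L|A|+S).$$

The lemma does not claim that $\hat z$ is accurate. It says that the cost $MS$ of unknown labels is paid once, rather than once per action.

### 4.2 Testing Residuals

For $a\in A$ and a testing fold, set

$$W_s=\frac{\mathbb 1[a_s=a]}{\pi_0(a)}\big(r_s-\hat\mu_{\hat z_s}(a)\big).$$

For each $w\in\{2,4,8,\dots\}$ with $w\le n$, cut $[n]$ into consecutive windows $I$ of length $w$, the last possibly shorter. Define

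$$U_w=\frac1w\sum_I\ \sum_{s,s'\in I,\ s\ne s'}W_sW_{s'},\qquad \beta_w=19M\sqrt{n/w}.$$

Given a threshold $\theta>0$, we *flag* $a$ if, for some $w$, the median of $U_w$ over the $R$ testing folds exceeds $\theta+\beta_w$. Otherwise we *accept* $a$.

**Lemma 2.** *With probability at least $1-1/(4KT)$, both statements hold.*

*(i) Every flagged action has $e_a+S>4\theta/5$.*

*(ii) For any set $\mathcal I$ of pure frames, and any accepted actions $(b_s)_{s\in\mathcal I}$ with at most $L$ distinct values,*

$$\sum_{s\in\mathcal I}|g_{b_s}(s)|\le B:=C\Lambda\sqrt{L\,(n\theta+Mn\sqrt S+S^2)}.$$

The test pools weak evidence over all segments and never locates a change-point. Both lemmas are proved in Appendix A.

## 5 Optimization and Deployment

### 5.1 Off-Policy Optimization

Each phase optimizes over the actions that its fit explains, and passes the others on.

**Algorithm 1: Library learning**

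*Input:* the log and a budget $k\ge2LJ$.

1. Set $A_1=\mathcal A$, $\hat\Pi=\emptyset$, and $\theta=5C_0M\Lambda(L+2S/k)$.
2. For $i=1,\dots,J$:
   - Solve (2) with $A=A_i$.
   - Let $A_{i+1}\subseteq A_i$ be the flagged actions.
   - If some action is accepted, then for each $z\in[L]$ add to $\hat\Pi$ an accepted action that maximizes $\hat\mu_z$.
3. Add $A_{J+1}$ to $\hat\Pi$, truncated to $\lfloor k/2\rfloor$ actions if necessary.

**Theorem 1.** *Let $k\ge L$ and $S^{3/2}\le MT$. There is a learner that returns at most $k$ actions and satisfies*

$$\mathbb E\,G(\hat\Pi)=\tilde O\Big(\sqrt{MST\min\{1,\ L/k+L/\sqrt S\}}\Big).$$

The learner is Algorithm 1 when $k\ge2LJ$ and $L\le\sqrt S$, and plain IPS maximization otherwise. The proof is in Appendix A.

### 5.2 Online Deployment

As in Hong et al. (2021), we deploy on the latent sequence of the log, with fresh rewards. Regret is measured against the best action of each round. Running Exp3.S on $\hat\Pi$ gives regret at most $G(\hat\Pi)+\tilde O(\sqrt{kST})$, so Theorem 1 implies the following.

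**Corollary 1.** *Let logging be uniform, $L\le K$, and $S^{3/2}\le KT$. With $k=\lceil\sqrt{KL}\rceil$, the expected deployment regret is*

$$\tilde O\big((KL)^{1/4}\sqrt{ST}+S^{1/4}\sqrt{KLT}\big).$$

The bound of Hong et al. (2021) contains $\sqrt{STK\log L}$ even with a perfect oracle. Corollary 1 needs no oracle and is smaller when $L\ll\min\{K,\sqrt S\}$. We do not claim that it is optimal among all online agents.

## 6 Lower Bounds

The next two theorems hold for any number of contexts and for libraries of arbitrary stochastic policies. Their proofs are in Appendix B. The first gives a floor for all libraries of size at most $K/2$.

**Theorem 2.** *If $L\ge3$ and $k\le K/2$, then*

$$G_k^*\ge c\min\Big\{T,\ \sqrt{KT\min\{S,\ L\sqrt S\}}\Big\}.$$

The second shows that small libraries stay above this floor.

**Theorem 3.** *Let $\kappa=k/L\ge1$. For all integers $d\ge1$ and $j\ge2$ with $L>j^{dX}$ and $K\ge2^{d+2}L\kappa^{1/X}$,*

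$$G_k^*\ge\frac{c\,S^{-1/(2j)}\,\kappa^{-2/(dX)}}{Xd\,j^2(2j)^{d/2}}\ \min\Big\{T,\ \sqrt{KST\,\kappa^{-1/X}}\Big\}.$$

Together with Theorem 1, these give our main result.

**Corollary 2.** *Let $X=1$, $3\le L\le k\le K/8$, and $S^{3/2}\le KT$. Then $G_k^*=\tilde O(\Psi_k)$, with $\Psi_k$ as in (1). Conversely:*

*(a) If $k\ge\sqrt S$, then $G_k^*\ge c\Psi_k$.*

*(b) If $L\ge3+\log S$, then $G_k^*\ge c\,(\kappa\log(2S))^{-5/2}\min\{T,\sqrt{KST}\}$.*

*(c) For each $\eta\in(0,1)$ there is $C_\eta$ such that $G_k^*\ge S^{-\eta}\Psi_k/C_\eta$ whenever $L\ge C_\eta$ and $K\ge C_\eta k$.*

*Proof.* The upper bound follows from Theorem 1 and $G\le T$. Part (a) is Theorem 2. Part (b) is Theorem 3 with $d=1$ and $j=2+\lfloor\log S\rfloor$. In part (c), we may assume $k<\sqrt S$ by (a). Then $\kappa\le\sqrt S$ and $\Psi_k\le\sqrt2\min\{T,\sqrt{KST/\kappa}\}$. Apply Theorem 3 with $d=j=\lceil2/\eta\rceil$. ∎

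For example, let $K=S=\sqrt T$ and $L=\lceil3+\log S\rceil$. Any agent confined to $L$ sub-policies learned offline has worst-case regret $T/\mathrm{polylog}\,T$, however well it switches. With $\tilde O(T^{1/4})$ sub-policies, Corollary 1 gives regret $\tilde O(T^{7/8})$.

A polynomial separation appears already at $L=4$. In the setting of Corollary 2 with $KS\le T$, Theorem 3 with $d=1$ and $j=3$ gives gap $\Omega(S^{1/3}\sqrt{KT})$ for every bounded $k$. A library of size $\sqrt S$ achieves $\tilde O(S^{1/4}\sqrt{KT})$.

### 6.1 Extension to Multiple Contexts

Contexts slow the gain from additional sub-policies, and move the critical size to $S^{X/2}$.

**Corollary 3.** *Let $\Psi_{k,X}=\min\{T,\sqrt{KST(k^{-1/X}+S^{-1/2})}\}$. For every $X$ and $\eta\in(0,1)$ there is $C'$ such that, if $L\ge C'$, $L^X\le k\le K/C'$, and $S^{3/2}\le KT$, then*

$$S^{-\eta}\Psi_{k,X}/C'\ \le\ G_k^*\ \le\ \tilde O\big(X\sqrt L\,\Psi_{k,X}\big).$$

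*Proof.* For each $x$, apply Theorem 1 with budget $\lfloor k^{1/X}\rfloor$ to the context-free log $(a_t,\ r_t\mathbb 1[x_t=x])$. Return all deterministic policies that choose, in each context, an action from that context's list. The gap of this library is the sum of the $X$ individual gaps.

For the lower bound, use Theorem 2 if $k\ge S^{X/2}$. Otherwise $\kappa^{2/(dX)}\le S^{1/d}$, and Theorem 3 applies with $d=j=\lceil2/\eta\rceil$. ∎

## 7 Related Work

**Latent and non-stationary bandits.** The closest work is Hong et al. (2021), whose model and two-phase design we use. Zhou and Brunskill (2016) also select online among policies learned offline. Kausik et al. (2024) learn a latent subspace from logged trajectories, using known trajectory boundaries and an eigenvalue condition. Kwon et al. (2022) use second moments and moment matching in episodic latent bandits. These works do not characterize the loss as a function of library size.

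**Small sets of policies.** Zheng et al. (2019) and Azizi et al. (2022) compete online with a small pool of actions. Lee et al. (2023) screen a short candidate list in bandits with grouped contexts. These learners choose their own actions, whereas ours receives a stationary log. Ge et al. (2025) learn policy committees from observed task parameters.

**Mixtures and confidence sets.** Moment matching is the standard source of lower bounds for unseparated mixtures (Rabani et al., 2014; Heinrich and Kahn, 2018). Doss et al. (2023) show that estimating the mixing law of an $L$-component Gaussian mixture in dimension $p$ from $S$ samples has rate $(p/S)^{1/4}+S^{-1/(4L-2)}$. Their two terms are the nearest analogues of Theorems 2 and 3, but have no list-size parameter. We borrow moment tensors from this literature, and cyclic orbits with matching moments from Bandeira et al. (2020). Estimating a residual norm on fresh data follows Robins and van der Vaart (2006).

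## 8 Conclusions

When a non-stationary log cannot be labeled, the useful number of sub-policies is set by the number of segments rather than the number of states. We bounded the whole trade-off between size and gap, and gave an algorithm that keeps the actions its own partition cannot explain.

Two questions remain. For a fixed small $L$ and $k\ll\sqrt S$, our bounds do not determine the exact exponent. Also, (2) is a combinatorial problem, and we do not know whether Theorem 1 is attainable in polynomial time.

## A Proofs for Offline Policy Optimization

**Proof of Lemma 1.** Let $f_a(s)$ be the mean reward of $a$ in round $s$ of the fitting fold. Each candidate in (2) defines predictions $h_a(s)$. The set $\mathcal M$ of candidates has size at most $(TL)^S(T+1)^{L|A|}$. Define

$$Z_s(h)=\mathbb 1[a_s\in A]\big\{(r_s-h_{a_s}(s))^2-(r_s-f_{a_s}(s))^2\big\}.$$

Let $Z(h)=\sum_sZ_s(h)$, and let

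$$D(h)=\mathbb EZ(h)=\sum_s\sum_{a\in A}\pi_0(a)(h_a(s)-f_a(s))^2.$$

We have $|Z_s|\le1$, and factoring the difference of squares gives $\mathbb EZ_s^2\le4\mathbb EZ_s$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence yields $\mathbb Ee^{\pm Z/8}\le\exp(\pm D/8+D/16)$.

Put $\ell=\log(4KT|\mathcal M|)$. By Markov's inequality and a union bound, with probability at least $1-1/(2KT)$, every $h\in\mathcal M$ satisfies

$$\tfrac12D(h)-8\ell\le Z(h)\le\tfrac32D(h)+8\ell.$$

Rounding the true model gives $h^\circ\in\mathcal M$ with $D(h^\circ)\le1$. The fitted model $\hat h$ minimizes $Z$, so $D(\hat h)\le3+32\ell$. The claim follows from $\sum_ae_a\le MD(\hat h)$, $\ell\le C\Lambda(L|A|+S)$, and $|A|S\le MS$. ∎

**Proof of Lemma 2.** Condition on the fit. Cut $[n]$ wherever $\hat z$ changes, on both sides of each mixed frame, and between adjacent pure frames with different states. This gives fewer than $3S$ intervals, which we call *pieces*. Let $e_{a,w}$ be the sum of $g_a(s)^2$ over pieces of length at least $4w$. These pieces contain only pure frames.

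*Step 1: one fold.* Fix $a$, $w$, and a testing fold. Let $g(s)=\mathbb EW_s\in[-1,1]$. This function is constant on pieces and equals $g_a$ on pure frames. Hence, in Euclidean norm,

$$e_a\le\|g\|^2\le e_a+S.$$

Write $g(I)=\sum_{s\in I}g(s)$ and $q_w=w^{-1}\sum_Ig(I)^2$. Then

$$e_{a,w}/2\le q_w\le\|g\|^2,\qquad q_2\ge\|g\|^2-6S.\tag{3}$$

The first inequality holds because a piece of length at least $4w$ is at least half covered by full windows inside it. The second is Cauchy–Schwarz. For the third, at most $3S$ windows with $w=2$ are incomplete or meet two pieces. Every other window contributes equally to $q_2$ and $\|g\|^2$.

The variables $\xi_s=W_s-g(s)$ are independent and centered, with variance at most $M$. We have $\mathbb EU_w=q_w-\|g\|^2/w$ and

$$U_w-\mathbb EU_w=\frac2w\sum_I\sum_{s\in I}\xi_s\big(g(I)-g(s)\big)+\frac1w\sum_I\ \sum_{s,s'\in I,\ s\ne s'}\xi_s\xi_{s'}.$$

The two terms are uncorrelated. Also, $\sum_{s\in I}(g(I)-g(s))^2\le wg(I)^2+\sum_{s\in I}g(s)^2$. With $v=q_w+\|g\|^2/w^2$, this gives

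$$\operatorname{Var}U_w\le4Mv+2M^2n/w.$$

Since $4\sqrt{Mv}\le v/4+16M$ and $w\le n$, we get $2\sqrt{\operatorname{Var}U_w}\le v/4+\beta_w$. By Chebyshev's inequality, with probability at least $3/4$,

$$\frac34q_w-\frac{9}{8w}\|g\|^2-\beta_w\ \le\ U_w\ \le\ \frac54\|g\|^2+\beta_w.\tag{4}$$

*Step 2: medians.* By Hoeffding's inequality, (4) holds in a majority of the testing folds except with probability $e^{-R/8}\le(2KT)^{-2}$. There are at most $KT$ pairs $(a,w)$. So with the claimed probability, every pair has a fold satisfying (4) whose $U_w$ is at least the median, and one whose $U_w$ is at most the median.

If $a$ is flagged, the upper bound in (4) gives $\theta<\frac54(e_a+S)$. This proves (i).

If $a$ is accepted, (3) and (4) at $w=2$ give

$$\tfrac3{16}e_a\le\theta+2\beta_2+\tfrac92S.$$

Applying (3) and (4) at a general $w$, and using $\beta_2/w\le\beta_w$, we obtain

$$\tfrac38e_{a,w}\le\theta+2\beta_w+\frac9{8w}(e_a+S)\le C(\theta+\beta_w+S/w).\tag{5}$$

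*Step 3: summing over scales.* Pieces shorter than $8$ contribute at most $21S$ to the sum in (ii). Pieces with length in $[4w,8w)$ contain $n_w\le\min\{n,24Sw\}$ frames in total. Since $(b_s)$ takes at most $L$ values, Cauchy–Schwarz and (5) bound their contribution by

$$\sqrt{CL\,n_w(\theta+\beta_w+S/w)}.$$

Now $n_w\theta\le n\theta$ and $n_wS/w\le24S^2$. Moreover, $n_w\le\sqrt{24Swn}$ implies $n_w\beta_w\le CMn\sqrt S$. Summing over the $O(\Lambda)$ values of $w$ proves (ii). ∎

**Proof of Theorem 1.** First let $k\ge2LJ$ and $L\le\sqrt S$. Since $J\le K$, both lemmas hold in all phases with probability at least $1-1/T$. The failure event adds at most $1$ to the expected gap, so we work on the success event.

By Lemma 1, Lemma 2(i), and the choice of $\theta$,

$$|A_{i+1}|\le\frac{L|A_i|+S}{4(L+2S/k)}\le\frac{|A_i|}4+\frac k8.$$

Thus $|A_{J+1}|\le K4^{-J}+k/6\le k/2$, and no truncation occurs. The library has at most $LJ+k/2\le k$ actions.

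Fix one optimal action for each true state, and let $a_s^*$ be this action in pure frame $s$. If $a_s^*\in A_{J+1}$, the frame has zero gap. Otherwise $a_s^*$ is accepted in exactly one phase. Let $\hat a_s$ be the action that this phase adds for label $\hat z_s$. Its fitted reward is at least that of $a_s^*$. So the gap in each round of the frame is at most

$$|g_{a_s^*}(s)|+|g_{\hat a_s}(s)|.$$

Within a phase, each of the sequences $(a_s^*)$ and $(\hat a_s)$ takes at most $L$ values, so Lemma 2(ii) applies to both. Mixed frames and leftover rounds contribute at most $FS$. Therefore

$$G(\hat\Pi)\le F(2JB+S)\le C\Lambda^4\sqrt{L\big(MT(L+S/k+\sqrt S)+S^2\big)}.$$

The claim follows from $L\le\sqrt S$, $S^2\le MT\sqrt S$, and $L/k+L/\sqrt S\le2$.

Now let $k<2LJ$ or $L>\sqrt S$. It suffices to achieve $\tilde O(\sqrt{MST})$ with $L$ actions. Maximize the IPS estimate over action sequences with at most $S$ segments and at most $L$ distinct actions, and return the actions of the maximizer. This class has at most $(KT)^S$ members and contains an optimal sequence.

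Each estimate is a sum of independent terms in $[0,M]$ with variance at most $M$. By Bernstein's inequality and a union bound, the gap is at most $C(\sqrt{MST\Lambda}+MS\Lambda)$ with probability at least $1-1/T$. The gap is also at most $T$, and $\min\{T,MS\Lambda\}\le\sqrt{MST\Lambda}$. ∎

## B Proofs for Lower Bounds

Contexts are uniform throughout. We describe a state by a function $u:\mathcal X\times\mathcal A\to[-1,1]$, and rewards are Bernoulli with mean $(1+u(x,a))/2$. Inner products and norms of such functions, and of their tensor powers, use the uniform probability measure.

A *$j$-matched family* is a finite set of states, partitioned into classes of equal size, such that for each $i<j$ the class average of $u^{\otimes i}$ is the same for all classes. Both theorems follow from one reduction.

**Lemma 3.** *Let $j\ge2$, and let $\mathcal F_1,\dots,\mathcal F_Q$ be $j$-matched families with classes of size at most $(L-1)/Q$. Set $\rho=2^{-10}\min\{1,(Q^2/S)^{1/j}\}$. Suppose that:*

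1. *Every state in these families has $\|u\|^2\le\rho S/(2T)$.*
2. *Every library of size at most $k$ has per-round gap at least $\gamma$ with probability at least $1/4$, when the state is a uniform member of a uniform family.*

*Then $G_k^*\ge\gamma T/16$.*

*Proof.* We draw a random environment. Choose a class $c_h$ of each family $\mathcal F_h$, uniformly and independently. Split the log into $S$ fixed blocks of length at most $2T/S$. Given the classes, each block independently has state $u=0$ with probability $1/2$. Otherwise it draws a uniform $h\in[Q]$ and a uniform state in $c_h$. Every realization has at most $L$ states and $S$ segments.

For a block of length $m$, the likelihood ratio of state $u$ to state $0$ is

$$\lambda_u=\prod_t\big(1+(2r_t-1)u(x_t,a_t)\big).$$

Let $\mathbb E_0$ and $\|\cdot\|_0$ be the expectation and $L^2$ norm under state $0$. Then

$$\mathbb E_0[\lambda_u\lambda_{u'}]=(1+\langle u,u'\rangle)^m=\sum_{i=0}^m\binom mi\langle u^{\otimes i},u'^{\otimes i}\rangle.$$

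Because $m\|u\|^2\le\rho$, we have $\|\lambda_u-1\|_0^2\le e^\rho-1\le2\rho$.

Let $\lambda_c$ be the average of $\lambda_u$ over a class $c$. For two classes of one family, the terms with $i<j$ cancel, and so

$$\|\lambda_c-\lambda_{c'}\|_0^2=\sum_{i\ge j}\binom mi\big\|\operatorname{avg}_{c}u^{\otimes i}-\operatorname{avg}_{c'}u^{\otimes i}\big\|^2\le4\sum_{i\ge j}\frac{\rho^i}{i!}\le4\rho^j.$$

Given $\mathbf c=(c_h)_h$, a block has density $p_{\mathbf c}=\frac12+\frac1{2Q}\sum_h\lambda_{c_h}\ge\frac12$. Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(p\,\|\,p_{\mathbf c})\le2\|p-p_{\mathbf c}\|_0^2$ for any density $p$.

Fix a block, a family $h$, and a state $u\in\mathcal F_h$. We compare the law of the log, given that this block drew $(h,u)$, with its unconditional law. The conditioning forces $c_h$ to be the class of $u$, and leaves the other classes independent and uniform. We can therefore couple the two class vectors $\mathbf c,\mathbf c'$ so that they differ only in coordinate $h$.

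Given these vectors, both laws are products over blocks. Their KL divergence is at most

$$2\|\lambda_u-p_{\mathbf c'}\|_0^2+S\cdot\frac{2\cdot4\rho^j}{4Q^2}\le16\rho+\frac{2S\rho^j}{Q^2}\le\frac1{32}.$$

By Pinsker's inequality and convexity, the conditional and unconditional laws are within $1/8$ in total variation.

The block draws from a family with probability $1/2$. Since classes have equal size, its state is then a uniform member of a uniform family. If the library were independent of this state, condition 2 would give per-round gap at least $\gamma$ with probability at least $1/4$. The total variation bound lowers this probability by at most $1/8$. Hence every round has expected gap at least $\gamma/16$, and some realization of the environment has expected total gap at least $\gamma T/16$. ∎

**Proof of Theorem 2.** Let $Q=\lfloor(L-1)/2\rfloor\ge L/4$. Every family consists of the $2K$ states $u(x,a')=\pm\varepsilon\mathbb 1[a'=a]$ for $a\in[K]$. The two signs of one action form a class. Class averages of $u$ vanish, so the families are $2$-matched. Condition 1 holds for $\varepsilon^2=\min\{1,\rho KS/(2T)\}$.

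Averaged over contexts, a policy plays at most one action with probability above $1/2$. So at least $K-k\ge K/2$ actions have probability at most $1/2$ under every policy in the library. The positive state of each such action has gap at least $\varepsilon/4$. Condition 2 thus holds with $\gamma=\varepsilon/4$. Lemma 3 and $\rho\ge c\min\{1,L/\sqrt S\}$ complete the proof. ∎

**Proof of Theorem 3.** We place the states on an unknown coset in a discrete torus. Set

$$Q=\lfloor(L-1)/j^{dX}\rfloor,\qquad b=\lceil(4\kappa)^{1/(dX)}\rceil,\qquad N=jb.$$

Then $L/2\le Qj^{dX}\le L$ and $b\le2(4\kappa)^{1/(dX)}$. It follows that

$$QN^{dX}\ge2k,\qquad QN^d\le Lb^d\le K.$$

Label $QN^d$ distinct actions by pairs $(h,\alpha)\in[Q]\times\mathbb Z_N^d$. Let $\omega=e^{2\pi\mathrm i/N}$. For each $\phi=(\phi_x)_{x\in\mathcal X}\in(\mathbb Z_N^d)^X$, family $\mathcal F_h$ contains the state

$$u_{h,\phi}\big(x,(h,\alpha)\big)=\frac{\varepsilon}{2d}\sum_{l=1}^d\Big(1+\operatorname{Re}\omega^{\phi_{x,l}-\alpha_l}\Big),$$

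which is zero on all other actions. The classes are the cosets of $(b\mathbb Z_N)^{dX}$, and each has $j^{dX}$ members.

*Matching moments.* An entry of $u_{h,\phi}^{\otimes i}$ is a linear combination of characters $\omega^{\langle\nu,\phi\rangle}$, with integer vectors $\nu$ satisfying $\|\nu\|_\infty\le i$. Such a character averages to zero over every coset unless $j$ divides all coordinates of $\nu$. For $i<j$, only $\nu=0$ survives. The families are therefore $j$-matched.

*Condition 1.* We have $\|u_{h,\phi}\|^2\le\varepsilon^2N^d/K$, so we take $\varepsilon^2=\min\{1,\rho KS/(2TN^d)\}$.

*Condition 2.* In state $(h,\phi)$ and context $x$, the best action is $(h,\phi_x)$. For $t\not\equiv0\pmod N$, we have $1-\operatorname{Re}\omega^t\ge8/N^2$. So every other action has mean reward lower by at least $2\varepsilon/(dN^2)$.

Say that a policy *serves* $(h,\phi)$ if it plays $(h,\phi_x)$ with probability above $1/2$ in every context $x$. A policy serves at most one state, and there are at least $2k$ states. Hence a library leaves at least half of them unserved. Each unserved state has gap at least $\gamma=\varepsilon/(XdN^2)$.

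Lemma 3 now gives

$$G_k^*\ge\frac1{16XdN^2}\min\Big\{T,\ \sqrt{\rho KST/(2N^d)}\Big\}.$$

Substituting $\rho\ge2^{-10}S^{-1/j}$, $N^2\le64j^2\kappa^{2/(dX)}$, and $N^d\le4(2j)^d\kappa^{1/X}$ proves the theorem. ∎
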